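# The Optimal Stepsize Recovery Time of Self-Adaptive Popov Extragradient Methods for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how quickly a self-adaptive Popov extragradient method can be required to return to a large stepsize cap $\sigma$. We consider deterministic stepsize rules that converge weakly on every solvable pseudomonotone equilibrium problem with given Lipschitz-type constants $c_1,c_2$, under the usual convexity and semicontinuity assumptions. The stepsize must equal $\sigma$ whenever the last $m$ local Lipschitz estimates are at most $\varepsilon>0$. Put $L=2\sqrt{c_1c_2}$, fix $z=2L^2\sigma^3\varepsilon$, and let $\sigma\to\infty$. For $z<1$, the least possible $m$ is asymptotic to $2L^2\sigma^2\int_0^1(1-zt^{3/2})^{-1}dt$. For $z>1$, no $m$ is possible. The upper bound comes from an explicit rule that uses $c_1,c_2$. The lower bound comes from pseudomonotone variational inequalities in $\mathbb R^4$ on which the iterates tend to infinity. As an application, we show that finite-window and constant-growth rules can diverge when the cap is large.

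## 1. Introduction

Let $E$ be a real Hilbert space, let $K\subset E$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem

$$\text{find } x^*\in K \text{ with } f(x^*,y)\ge 0\quad\text{for all } y\in K. \tag{EP}$$

This model, studied by Muu and Oettli [10] and by Blum and Oettli [2], covers variational inequalities, saddle points and Nash equilibria. Quoc et al. [15] extended the extragradient method to (EP). Lyashko and Semenov [6] did the same for Popov's method [14], which needs only one new function $f(y_n,\cdot)$ per iteration. With variable stepsizes and $x_0=y_{-1}\in K$, their iteration is

$$\begin{cases} y_n=\arg\min\{\lambda_n f(y_{n-1},y)+\tfrac12\|x_n-y\|^2: y\in K\},\\ x_{n+1}=\arg\min\{\lambda_n f(y_n,y)+\tfrac12\|x_n-y\|^2: y\in K\}.\end{cases}\tag{1.1}$$

They use a constant stepsize below $1/(2c_2+4c_1)$, where $c_1,c_2$ are the Lipschitz-type constants of $f$.

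Wairojjana et al. [17] proposed running (1.1) with a rule of the form

$$\lambda_{n+1}=\min\{\sigma,\ \text{a quotient computed from } y_{n-1},y_n,x_{n+1}\}.\tag{1.2}$$

The previous stepsize does not appear in (1.2), so the method can return to the cap $\sigma$ immediately after a short step. On the other hand, their cap must still lie below $1/(2c_2+4c_1)$. Their particular quotient has a numerator proportional to $f(y_n,x_{n+1})$ and need not be positive. We take only the form (1.2) from [17] and use none of its results.

Other rules for extragradient-type methods allow a large initial stepsize but make its growth fade. The increments are summable in Liu and Yang [5] and Chu et al. [3], and the growth factors tend to one in Shen and Kılınç-Karzan [16]. Geometric recovery is available in the golden ratio method [7] and in the reflected method of Ou et al. [13]. There, however, a stepsize is chosen after the operator value it multiplies is known, whereas (1.1) fixes $\lambda_n$ before $f(y_n,\cdot)$ is seen. The closest negative result we know is due to Malitsky and Mishchenko [8], who show that one particular memoryless rule for gradient descent can diverge.

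In this paper, we ask how far the cap in (1.2) can be raised while the stepsize keeps its ability to recover. We allow all deterministic rules, with unlimited memory. Let $M(\sigma,\varepsilon)$ be the least $m$ such that some rule with cap $\sigma$ converges under Assumption 1 below and takes the step $\sigma$ after any $m$ consecutive local Lipschitz estimates of size at most $\varepsilon$. Write

$$L=2\sqrt{c_1c_2},\qquad \kappa=L\sigma,\qquad z=2L^2\sigma^3\varepsilon .$$

We prove that, for fixed $c_1,c_2,z$ and $\sigma\to\infty$,

$$M(\sigma,\varepsilon)\sim 2\kappa^2\int_0^1\frac{dt}{1-zt^{3/2}}\quad(0<z<1),\qquad M(\sigma,\varepsilon)=\infty\quad(z>1).$$

Thus a recovery time of $m$ iterations permits a cap of about $\sqrt{m/2}/L$, and no more. Also, local estimates of size $\varepsilon$ suggest a step of order $1/\varepsilon$, but no fixed waiting time justifies a cap beyond about $(2L^2\varepsilon)^{-1/3}$.

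Section 2 contains the definitions and basic inequalities. Section 3 presents the algorithm that gives the upper bound, and Section 4 proves the lower bound. Section 5 applies the results to stepsize rules for variational inequalities.

## 2. Preliminaries

The constants $c_1,c_2>0$ are fixed throughout, and $EP(f,K)$ is the solution set of (EP).

**Assumption 1.** The set $EP(f,K)$ is nonempty, and:

- (f1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in K$;
- (f2) $f(x,y')\le f(x,y)+f(y,y')+c_1\|x-y\|^2+c_2\|y-y'\|^2$ for all $x,y,y'\in K$;
- (f3) $\limsup_n f(p_n,y)\le f(p,y)$ whenever $p_n,y\in K$ and $p_n\rightharpoonup p$;
- (f4) $f(x,\cdot)$ is convex and subdifferentiable, hence lower semicontinuous, on $K$.

**Lemma 2.1** [1, Proposition 12.26]. *Let $g:K\to\mathbb R$ be convex and lower semicontinuous, $\lambda>0$ and $x\in E$. The unique minimizer $x^+$ of $\lambda g+\frac12\|x-\cdot\|^2$ on $K$ satisfies*
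$$\lambda g(y)-\lambda g(x^+)\ge\langle x-x^+,y-x^+\rangle\quad\text{for all }y\in K.$$

**Lemma 2.2** [12]. *Suppose that $\|x_n-p\|$ converges for every $p$ in a nonempty set $D\subset E$, and that all weak sequential cluster points of $\{x_n\}$ lie in $D$. Then $\{x_n\}$ converges weakly to a point of $D$.*

For the iteration (1.1), put

$$u_n=\|x_{n+1}-y_n\|,\quad v_n=\|x_n-y_n\|,\quad w_n=\|y_n-y_{n-1}\|,\quad d_n=\|x_{n+1}-x_n\|,$$
$$e_n^2=v_n^2-d_n^2-2\lambda_nf(y_n,x_{n+1}).$$

Note that $w_n\le u_{n-1}+v_n$, $d_n\le v_n+u_n$ and $u_{-1}=0$.

**Lemma 2.3.** *Under Assumption 1, for any positive stepsizes and any $y\in K$,*

$$2\lambda_nf(y_n,y)\ge v_n^2-e_n^2+\|x_{n+1}-y\|^2-\|x_n-y\|^2,\tag{2.1}$$
$$u_n^2\le e_n^2\le\max\{2c_1\lambda_n,\ L^2\lambda_n^2\}\,w_n^2,\tag{2.2}$$
$$v_{n+1}\le\lambda_{n+1}d_n/\lambda_n.\tag{2.3}$$

*Proof.* Inequality (2.1) is Lemma 2.1 for $x_{n+1}$, with the inner product expanded. Taking $y=y_n$ gives $u_n^2\le e_n^2$.

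Let $y=y_n+t(x_{n+1}-y_n)$ with $0<t\le1$. Lemma 2.1 for $y_n$, condition (f2) and convexity give

$$\begin{aligned}t\langle x_n-y_n,x_{n+1}-y_n\rangle&\le\lambda_n[f(y_{n-1},y)-f(y_{n-1},y_n)]\\&\le\lambda_n[tf(y_n,x_{n+1})+c_1w_n^2+c_2t^2u_n^2].\end{aligned}$$

Multiplying by $2/t$ yields $e_n^2+u_n^2\le2\lambda_nc_1w_n^2/t+2\lambda_nc_2tu_n^2$. The choice $t=\min\{1,1/(2\lambda_nc_2)\}$ proves (2.2).

Finally, Lemma 2.1 for $y_{n+1}$ and for $x_{n+1}$ gives
$$v_{n+1}^2/\lambda_{n+1}\le f(y_n,x_{n+1})-f(y_n,y_{n+1})\le d_nv_{n+1}/\lambda_n,$$
which proves (2.3). ∎

We take $e_n\ge0$ and define the *local Lipschitz estimate* by $\ell_n=e_n/(\lambda_nw_n)$, with $\ell_n=0$ if $w_n=0$. If $K=E$ and $f(x,y)=\langle G(x),y-x\rangle$, direct substitution gives the familiar quotient

$$\ell_n=\frac{\|G(y_n)-G(y_{n-1})\|}{\|y_n-y_{n-1}\|}.\tag{2.4}$$

**Definition 2.4.** A *rule* is a deterministic procedure that computes $\lambda_n>0$ from $c_1,c_2,K,n,x_0$ and the functions $f(y_{-1},\cdot),\dots,f(y_{n-1},\cdot)$. In particular, it may use all previously computed iterates and stepsizes. For $\sigma,\varepsilon>0$ and an integer $m\ge1$, a rule is called

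1. *$(\sigma,\varepsilon,m)$-responsive* if $\lambda_n\le\sigma$ for all $n$, and $\lambda_n=\sigma$ whenever $n\ge m$ and $\ell_{n-m},\dots,\ell_{n-1}\le\varepsilon$;
2. *convergent* if $\{x_n\}$ converges weakly to a point of $EP(f,K)$.

Unless a smaller class is named, these properties are required for every problem satisfying Assumption 1 and every $x_0\in K$. The *recovery time* $M(\sigma,\varepsilon)$ is the least $m$ for which a convergent $(\sigma,\varepsilon,m)$-responsive rule exists. It is $\infty$ if there is none.

Replacing $(f,\lambda_n,\sigma,\varepsilon)$ by $(f/L,L\lambda_n,L\sigma,\varepsilon/L)$ preserves the iterates, $\kappa$ and $z$. We may therefore take $L=1$ in proofs.

## 3. A responsive algorithm and its convergence analysis

The algorithm keeps a budget $B_n$ of certified decrease in the squared distance to the solutions. It takes a long step only when the budget covers the worst outcome. Letting a step use up earlier decrease is an idea familiar from nonmonotone line searches [4].

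---

**Algorithm 1** (Popov's extragradient algorithm with a budget)

**Initialization:** Choose $x_0=y_{-1}\in K$, $\sigma>0$ and $\eta\in(0,1/3]$. Put
$$a=\frac1{2c_2},\qquad \lambda_0=\min\Big\{\sigma,a,\frac\eta{6c_1}\Big\},\qquad B_0=0.$$

**Step 1:** Compute $y_n$ and $x_{n+1}$ by (1.1).

**Step 2:** Compute
$$B_{n+1}=B_n+(1-\eta)v_n^2-e_n^2,\qquad S_n=\max\Big\{\frac{d_n}{\lambda_n},\frac{u_n}a\Big\},\qquad q_n=\frac{B_{n+1}}{S_n^2},$$
with $q_n=\infty$ if $S_n=0$. Set
$$\lambda_{n+1}=\min\Big\{\sigma,\ \max\Big\{\lambda_0,\ \Big(\frac{q_n}{(1+\eta)L^2}\Big)^{1/4}-a\Big\}\Big\}.\tag{3.1}$$
Increase $n$ by one and return to Step 1.

---

If $S_n=0$, Lemma 2.3 shows that $x_n$ is a solution and that all later iterates equal it. By (2.3), for $n\ge1$,

$$v_n\le\lambda_nS_{n-1},\qquad w_n\le(\lambda_n+a)S_{n-1}.\tag{3.2}$$

**Lemma 3.1.** *Under Assumption 1, $B_{n+1}\ge\eta(v_n^2+e_n^2)$ for all $n\ge0$. In particular, (3.1) is well defined.*

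*Proof.* By induction and (2.2), we may assume $B_n\ge\eta u_{n-1}^2$. If $\lambda_n=\lambda_0$, the maximum in (2.2) is at most $\eta/3$, so
$$(1+\eta)e_n^2\le\eta(u_{n-1}^2+v_n^2)\le B_n+\eta v_n^2.$$
If $\lambda_n>\lambda_0$, then $2c_1=L^2a$, (2.2), (3.2) and (3.1) give
$$(1+\eta)e_n^2\le(1+\eta)L^2(\lambda_n+a)^4S_{n-1}^2\le B_n.$$
In both cases $B_{n+1}\ge\eta e_n^2+(1-2\eta)v_n^2$, and $1-2\eta\ge\eta$. ∎

**Theorem 3.2.** *Under Assumption 1 and for every $\sigma>0$, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 1 converge weakly to the same point of $EP(f,K)$.*

*Proof.* Let $x^*\in EP(f,K)$. Since $f(y_n,x^*)\le0$, inequality (2.1) gives
$$\|x_{n+1}-x^*\|^2+B_{n+1}\le\|x_n-x^*\|^2+B_n-\eta v_n^2.$$
As $B_n\ge0$, the sequence $\{x_n\}$ is bounded and $\sum e_n^2\le\sum v_n^2<\infty$. Hence $B_n$ converges, and so does $\|x_n-x^*\|$.

Moreover, $v_n,e_n,d_n\to0$, so the right side of (2.1) tends to zero for each $y\in K$. Since $\lambda_n\ge\lambda_0$, we obtain $\liminf_n f(y_n,y)\ge0$. By (f3) and $v_n\to0$, every weak cluster point of $\{x_n\}$ is a solution. Lemma 2.2 finishes the proof. ∎

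We now estimate the recovery time. Fix $z\in(0,1)$ and $0<\eta<(1-z)/4$, and put $\varepsilon=z/(2L^2\sigma^3)$. In the rest of this section, all asymptotic estimates refer to $\sigma\to\infty$ and depend only on $c_1,c_2,\eta,z$. For large $\sigma$, the number $\lambda_0$ is independent of $\sigma$. Since $S_n\le(v_n+e_n)/\lambda_0$, Lemma 3.1 and (3.1) give

$$q_n\ge\eta\lambda_0^2/2,\qquad\lambda_{n+1}^2=O(q_n).\tag{3.3}$$

**Lemma 3.3.** *Let $\sigma$ be sufficiently large, $n\ge1$ and $\ell_n\le\varepsilon$. Put $\delta=\varepsilon(\lambda_n+a)$. Then*
$$q_n\ge(1-2\delta)q_{n-1}+(1-2\eta)\lambda_n^2.$$

*Proof.* We may assume $S_n>0$, and then $S_{n-1}>0$. By (3.2), we have $v_n=\chi\lambda_nS_{n-1}$ with $\chi\in[0,1]$, and $u_n\le e_n\le\lambda_n\delta S_{n-1}$. Therefore
$$q_n\ge\frac{q_{n-1}+\lambda_n^2[(1-\eta)\chi^2-\delta^2]}{\max\{\chi+\delta,\ \lambda_n\delta/a\}^2}.$$
Here $\delta=O(\sigma^{-2})$ and $\lambda_n\delta=O(\sigma^{-1})$.

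If $\chi\le\sigma^{-1/2}$, the numerator is at least $q_{n-1}/2$ by (3.3), and the denominator is at most $4/\sigma$. Thus $q_n\ge\sigma q_{n-1}/8\ge q_{n-1}+\lambda_n^2$.

If $\chi>\sigma^{-1/2}$, the maximum equals $\chi+\delta$, and $\delta/\chi=o(1)$. Thus $q_n\ge q_{n-1}(1+\delta)^{-2}+(1-2\eta)\lambda_n^2$, which implies the claim. ∎

**Theorem 3.4.** *Let $z\in(0,1)$, $0<\eta<(1-z)/4$ and $\varepsilon=z/(2L^2\sigma^3)$. For all sufficiently large $\sigma$, Algorithm 1 is $(\sigma,\varepsilon,m)$-responsive with*
$$m=2\kappa^2\int_0^1\frac{dt}{1-4\eta-zt^{3/2}}+O(\kappa).$$

*Proof.* Take $L=1$. Put
$$q^*=(1+\eta)(\sigma+a)^4,\qquad t_n=\min\{1,\sqrt{q_n/q^*}\},\qquad\phi(t)=1-4\eta-zt^{3/2}.$$
Then $t_n=1$ implies $\lambda_{n+1}=\sigma$.

Consider $n\ge1$ with $\ell_n\le\varepsilon$, and write $t=t_{n-1}$. We have $\lambda_n=\max\{\lambda_0,\sqrt t(\sigma+a)-a\}$, and Lemma 3.3 gives
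$$q_n/q^*\ge(1-2\delta)t^2+(1-2\eta)\lambda_n^2/q^*.\tag{3.4}$$

Suppose first that $t<1/\sigma$. Then $\lambda_n\ge\frac{\lambda_0}{\lambda_0+a}\sigma\sqrt t$ and $\delta t^2=O(t\sigma^{-3})$. Hence $q_n/q^*\ge t^2+ct/\sigma^2$ for a constant $c>0$. By (3.3), $\sigma^2t$ is bounded below by a positive constant. It follows that $t_n\ge t+c'/\sigma^2$ for a constant $c'>0$. Thus $O(\sigma)$ consecutive iterations with $\ell_n\le\varepsilon$ bring $t_n$ to at least $1/\sigma$.

Suppose next that $t\ge1/\sigma$. Then $\lambda_n=(1+o(1))\sigma\sqrt t$ and $2\delta=(1+o(1))z\sqrt t/\sigma^2$. Inequality (3.4) yields
$$\frac{q_n}{q^*}\ge t^2+\frac t{\sigma^2}\big(1-3\eta-zt^{3/2}-o(1)\big)\ge\Big(t+\frac{\phi(t)}{2\sigma^2}\Big)^2.$$
The function $\phi$ is positive and decreasing on $[0,1]$. So each such iteration either ends with $t_n=1$ or increases $\int_0^{t}ds/\phi(s)$ by at least $1/(2\sigma^2)$. The value $t_n=1$ persists while $\ell_n\le\varepsilon$. Adding the two counts, and one more for a possible index $n=0$, proves the theorem. ∎

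## 4. A counterexample and its divergence analysis

Let $\mathcal V$ be the class of problems with $K=E=\mathbb R^4$ and $f(x,y)=\langle G(x),y-x\rangle$, where $G$ is $L$-Lipschitz, has a zero, and is pseudomonotone in the sense that $f$ satisfies (f1). These problems satisfy Assumption 1, because
$$f(x,y')-f(x,y)-f(y,y')=\langle G(x)-G(y),y'-y\rangle\le c_1\|x-y\|^2+c_2\|y-y'\|^2.$$

We choose the values of $G$ while the rule runs, following the resisting oracle technique of [11]. The direction of $G$ is a fixed rotation field, and only its length is chosen. The length rises slowly until the rule takes a long step, and at that moment it jumps. Two incommensurable rotation frequencies keep the iterates away from places where the length has already been prescribed.

Until Theorem 4.5, let $L=1$, $\sigma\ge7$ and $0<\varepsilon\le1$. Fix a rule that is $(\sigma,\varepsilon,m)$-responsive on $\mathcal V$. For $\gamma\in[1/2,1]$, call a sequence $\alpha_1,\dots,\alpha_k\in[0,\sigma]$ *$\gamma$-cautious* if

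$$\gamma^2\alpha_i^4\le\beta_{i-1}+5\sigma^3\quad(1\le i\le k),\qquad\text{where }\ \beta_0=0,\quad\beta_i=\frac{\beta_{i-1}+\alpha_i^2}{(1+\gamma\varepsilon\alpha_i)^2}.\tag{4.1}$$

We work under the following hypothesis.

**(H)** $\gamma\in[1/2,1)$, and no $\gamma$-cautious sequence of length $m+1$ ends with $\sigma$.

Put $\theta=\sqrt\gamma$, $\Psi=(1+\sigma)^{m+1}$ and $N=2m+2+\lceil2\Psi\rceil$. The letter $C$ denotes positive constants depending only on $\sigma,\varepsilon,m,\gamma$. The radius $\rho$ is taken sufficiently large in terms of the same four parameters.

Identify $\mathbb R^4$ with $\mathbb C^2$, and define
$$A(y^{(1)},y^{(2)})=(\mathrm iy^{(1)},\mathrm i\sqrt2\,y^{(2)}),\qquad\tau(y)=\frac{Ay}{\max\{\rho,\|Ay\|\}}.$$
Since $\tau(y)$ is the projection of $Ay/\rho$ onto the unit ball, $\tau$ is $\sqrt2/\rho$-Lipschitz.

Start from $x_0=y_{-1}=(2\rho,2\rho)$ with $\psi_{-1}=1$. At $y_n$, report the operator value $g_n=\psi_n\tau(y_n)$. The iteration becomes
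$$y_n=x_n-\lambda_ng_{n-1},\qquad x_{n+1}=x_n-\lambda_ng_n.\tag{4.2}$$
The number $\psi_n$ is chosen after $\lambda_n$, in cycles. A cycle starting at index $n_0$ has $\psi_{n_0-1}=1$ and consists of four parts.

- **Climb.** While $\lambda_{n_0},\dots,\lambda_n$ is $\gamma$-cautious, put $\psi_n=(1+\gamma\varepsilon\lambda_n)\psi_{n-1}$.
- **Jump.** At the first index $s$ where this fails, put $\psi_s=(1+\gamma\lambda_s)\psi_{s-1}$.
- **Drop.** Put $\psi_{s+1}=1$.
- **Rest.** Put $\psi_n=1$ for $s+2\le n\le r$, where $r$ is the first index with $\lambda_{s+2}+\dots+\lambda_r\ge2\sigma\psi_s$.

The first cycle starts at $0$, and each later cycle starts at the index following the preceding rest.

Should the reported values ever become inconsistent with every problem in $\mathcal V$, we continue with $\lambda_n=\sigma$. The stepsizes are then responsive in every case, so the argument is not circular. We will see that this convention is never used.

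**Lemma 4.1.** *Let $-1\le j<k$. Suppose that $\|\tau(y_j)\|=1$ and $\langle\tau(y_i),\tau(y_j)\rangle\ge\theta$ for $j\le i<k$. Then*
$$\|y_j-y_k\|\ge\lambda_j(\psi_j-\psi_{j-1})+\theta\Big(\sum_{i=j+1}^{k-1}\lambda_i\psi_i+\lambda_k\psi_{k-1}\Big),\tag{4.3}$$
*where the first term is omitted for $j=-1$.*

*Proof.* By (4.2),
$$y_j-y_k=\lambda_j(g_j-g_{j-1})+\sum_{i=j+1}^{k-1}\lambda_ig_i+\lambda_kg_{k-1},$$
with the same convention. Take the inner product with $\tau(y_j)$. ∎

The first term in (4.3) is nonnegative unless $j$ is a drop index.

**Lemma 4.2.** *Every cycle has at most $N$ indices and increases $\|x_n\|^2$ by at least $1$. Each iteration changes $\|x_n\|^2$ by at most $C$. Moreover, $1\le\psi_n\le\Psi$, and both coordinates of every $x_n$ and $y_n$ have modulus at least $\rho$.*

*Proof.* We also prove by induction that each cycle starts at a point $x_{n_0}$ whose coordinates have modulus at least $2\rho$.

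Consider such a cycle, at first for no more than $N$ indices. There $\psi_n\le(1+\sigma)^N$. Hence all points involved, including $y_{n_0-1}$, lie within $C$ of $x_{n_0}$. Their coordinates have modulus at least $\rho$, and $\tau$ has unit length at these points.

At a climb index $n$, Lemma 4.1 with $(j,k)=(n-1,n)$ gives $w_n\ge\theta\lambda_n\psi_{n-1}$. Thus $|\psi_n-\psi_{n-1}|\le\theta\varepsilon w_n$. The same bound is trivial at a rest index. In both cases
$$\|g_n-g_{n-1}\|\le(\theta\varepsilon+C/\rho)w_n\le\varepsilon w_n,$$
so $\ell_n\le\varepsilon$ by (2.4).

After $m$ climb indices the stepsize is therefore $\sigma$, and (H) forces a jump. Hence $s\le n_0+m$ and $\psi_s\le\Psi$. After $m$ rest indices the stepsize stays at $\sigma$, so the rest has at most $m+\lceil2\Psi\rceil$ indices. The cycle thus ends within $N$ indices.

In each coordinate $\nu=1,2$, the vector $g_n^{(\nu)}$ is orthogonal to $y_n^{(\nu)}$ for the real inner product. By (4.2),
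$$\begin{aligned}|x_{n+1}^{(\nu)}|^2-|x_n^{(\nu)}|^2&=\lambda_n^2\big(|g_n^{(\nu)}|^2-2\langle g_n^{(\nu)},g_{n-1}^{(\nu)}\rangle\big)\\&\ge\lambda_n^2|g_n^{(\nu)}|\big(|g_n^{(\nu)}|-2|g_{n-1}^{(\nu)}|\big).\end{aligned}$$
The equality proves the bound for a single iteration.

Put $p_\nu=|\tau(x_{n_0})^{(\nu)}|$, so that $p_1^2+p_2^2=1$. The quantities $|y_n^{(\nu)}|$ and $\|Ay_n\|$ are at least $\rho$ and differ by at most $C$ from their values at $x_{n_0}$. Therefore $|g_n^{(\nu)}|=\psi_np_\nu(1+O(1/\rho))$. The cycle consequently increases $|x_n^{(\nu)}|^2$ by at least $p_\nu^2(\Gamma-C/\rho)$, where
$$\Gamma=\sum_{n=n_0}^{r}\lambda_n^2\big[(\psi_n-\psi_{n-1})^2-\psi_{n-1}^2\big].$$

Let $V=\psi_{s-1}\ge1$, and let $\beta$ be the final value of the recursion (4.1) along the climb. That recursion gives $\sum_{n=n_0}^{s-1}\lambda_n^2\psi_{n-1}^2=\beta V^2$. The contributions to $\Gamma$ of the climb, jump, drop and rest are therefore at least
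$$-\beta V^2,\qquad(\beta+5\sigma^3-\sigma^2)V^2,\qquad-2\sigma^2\psi_s,\qquad-\sigma(2\sigma\psi_s+\sigma),$$
respectively. Since $\psi_s\le(1+\sigma)V^2$, we obtain
$$\Gamma\ge(\sigma^3-6\sigma^2)V^2\ge49.$$
For large $\rho$, both moduli increase over the cycle, and $\|x_n\|^2$ increases by at least $1$. This closes the induction. ∎

**Lemma 4.3.** *There is $N_1$, independent of $\rho$, such that $\|y_j-y_k\|\ge2\Psi$ whenever $k-j>N_1$.*

*Proof.* Put $H=2(1+\sigma)\Psi$. Since $\|x_n-y_n\|\le\sigma\Psi$ and $y_{-1}=x_0$, it suffices to prove $\|x_j-x_k\|\ge H$ for $j\ge0$ and $k-j\ge N(4H+2)$.

Let $J$ be the number of complete cycles in $[j,k-1]$, so that $J\ge4H$. Put
$$R=\|x_j\|\ge\rho,\qquad\Lambda=\sum_{i=j}^{k-1}\lambda_i\psi_i,\qquad\omega_i=\frac{\lambda_i\psi_i}{\|Ay_i\|},\qquad T=\sum_{i=j}^{k-1}\omega_i.$$
Lemma 4.2 gives
$$J\le\Lambda\le C(J+1),\qquad\|x_k\|^2\ge R^2+J-C,\qquad\|Ay_i\|\ge R/2\quad(i\ge j).\tag{4.4}$$

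We have $x_{i+1}=x_i-\omega_iAy_i$, with $\|y_i-x_i\|\le C$ and $\omega_i\|x_i\|\le C$. Taylor's formula gives $\|x_{i+1}-e^{-\omega_iA}x_i\|\le C\omega_i$. Since $e^{-tA}$ is an isometry, these errors add:
$$\|x_k-e^{-TA}x_j\|\le CT.\tag{4.5}$$
The analogous bound holds at intermediate indices.

*Large $T$.* By (4.4), $\Lambda\ge TR/2$, and hence $\|x_k\|^2\ge R^2+TR/C-C$. So there is $T_0\ge1$, independent of $\rho$, such that $T\ge T_0$ implies $\|x_k\|\ge R+H$.

*Intermediate $T$.* Since $\sqrt2$ is irrational, the function $\max\{|e^{\mathrm it}-1|,|e^{\mathrm i\sqrt2t}-1|\}$ has a positive minimum $\delta_0$ on $[1,T_0]$. For $T$ in this interval, (4.5) gives $\|x_k-x_j\|\ge\delta_0\rho-CT_0\ge H$.

*Small $T$.* If $T\le1$, then (4.5) gives $\|Ay_i\|\le2R$ for $j\le i<k$. Thus $\Lambda\le2RT$. Also $\|e^{-TA}x_j-x_j\|\ge2TR/\pi$. Hence
$$\|x_k-x_j\|\ge T(2R/\pi-C)\ge TR/2\ge\Lambda/4\ge H.\qquad∎$$

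**Lemma 4.4.** *For all $j,k\ge-1$, we have $|\psi_j-\psi_k|\le\theta\|y_j-y_k\|$.*

*Proof.* Note that $\theta\ge1/2$. By Lemma 4.3, we may assume $0<k-j\le N_1$. The points $y_j,\dots,y_k$ are then within $C$ of one another, so Lemma 4.1 applies for large $\rho$.

Suppose that $\psi_k>\psi_j$. Let $U$ be the sum of $\lambda_i\psi_{i-1}$ over the climb and jump indices in $(j,k]$. Then $\psi_k-\psi_j\le\gamma U$, and these indices contribute at least $\theta U$ to (4.3).

The first term of (4.3) can be negative only if $j=s+1$ is a drop index, and it is then at least $-\sigma\psi_s$. In that case $\psi_k>1$ forces the whole following rest to lie in $(j,k)$. This rest contributes at least $2\theta\sigma\psi_s\ge\sigma\psi_s$. Hence $\|y_j-y_k\|\ge\theta U$ in every case, which suffices because $\gamma=\theta^2$.

Suppose that $\psi_j>\psi_k$. Then $j$ is a climb or jump index, and the jump index $s$ of its cycle satisfies $j\le s<k$. We have $\lambda_s\ge(5\sigma^3)^{1/4}>6$ and $\psi_{s-1}\le\psi_s/2$. If $j<s$, the right side of (4.3) is at least $\theta\lambda_s\psi_s$. If $j=s$, it is at least $\lambda_s\psi_s/2$. In both cases $\|y_j-y_k\|\ge2\psi_s\ge2(\psi_j-\psi_k)$. ∎

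**Theorem 4.5.** *Let $L,\varepsilon>0$, $\kappa=L\sigma\ge7$ and $z=2L^2\sigma^3\varepsilon$. Suppose that one of the following holds:*

- *(a) $z>\kappa/(\kappa-5)$;*
- *(b) $m\le2\kappa^2-5\kappa^{3/2}$;*
- *(c) $z\le1$ and $\displaystyle m<2\kappa^2\int_{\sqrt{5/\kappa}}^1\frac{dt}{1-zt^{3/2}+7\kappa^{-3/4}}$.*

*Then for every rule that is $(\sigma,\varepsilon,m)$-responsive on $\mathcal V$, there are a problem in $\mathcal V$ with unique solution $0$ and a starting point for which $\|x_n\|\to\infty$.*

*Proof.* Take $L=1$. If $\varepsilon>1$, replace it by $1$. The rule remains responsive, and (a) holds.

We first show that no $1$-cautious sequence of length $m+1$ ends with $\sigma$. Suppose that one does, and put $t_i=\sigma^{-2}\sqrt{\beta_i+5\sigma^3}$. Then
$$t_i\ge t_0=\sqrt{5/\sigma},\qquad\alpha_i\le\sigma\sqrt{t_{i-1}},\qquad t_m\ge1.$$

*Case (a).* Since $\beta_i\le(\beta_{i-1}+\sigma\alpha_i)/(1+2\varepsilon\alpha_i)$, induction gives $\beta_i\le\sigma/(2\varepsilon)=\sigma^4/z$. Then $t_m\ge1$ implies $1\le1/z+5/\sigma$, contrary to (a).

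*Case (b).* We have $t_i^2\le t_{i-1}^2+t_{i-1}/\sigma^2$, so $t_i\le t_{i-1}+1/(2\sigma^2)$. Thus $m\ge2\sigma^2-2\sqrt5\,\sigma^{3/2}$, contrary to (b).

*Case (c).* Let $t=t_{i-1}<1$, and write $\alpha_i=\sigma b$ with $0\le b\le\sqrt t$. Using $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$ and $\beta_{i-1}=\sigma^4t^2-5\sigma^3$, we get
$$\beta_i-\beta_{i-1}\le\sigma^2(b^2-zt^2b)+6\sigma b\le\sigma^2t(1-zt^{3/2})+6\sigma\sqrt t.$$
The second inequality follows from convexity in $b$. As $t\ge\sigma^{-1/2}$, concavity of the square root gives
$$t_i-t\le\frac{1-zt^{3/2}+6\sigma^{-3/4}}{2\sigma^2}.$$

Put $\phi(t)=1-zt^{3/2}+7\sigma^{-3/4}$. If $t_i>t$, then $\frac32(t_i-t)\le\sigma^{-3/4}$, so $\phi$ is at least the last numerator throughout $[t,\min\{t_i,1\}]$. Therefore $\int_0^{\min\{t_i,1\}}ds/\phi(s)$ grows by at most $1/(2\sigma^2)$ per index. Summing contradicts (c).

By compactness of $[0,\sigma]^{m+1}$, hypothesis (H) now holds for some $\gamma<1$. Otherwise a limit of $\gamma$-cautious sequences, as $\gamma\to1$, would be a $1$-cautious sequence ending with $\sigma$.

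Run the construction with this $\gamma$, and extend the values $\psi_n$ by McShane's formula [9]:
$$\psi(y)=\min\Big\{\Psi,\ \inf_{n\ge-1}\big(\psi_n+\theta\|y-y_n\|\big)\Big\},\qquad G(y)=\psi(y)\tau(y).$$
The function $\psi$ is $\theta$-Lipschitz and takes values in $[1,\Psi]$. By Lemma 4.4, $\psi(y_n)=\psi_n$. The Lipschitz constant of $G$ is at most $\theta+\sqrt2\Psi/\rho\le1$.

Each $G(x)$ is a positive multiple of $Ax$, and $A$ is skew and invertible. So $0$ is the only zero of $G$. Moreover, $\langle G(x),y-x\rangle$ has the sign of $\langle Ax,y\rangle$, while $\langle G(y),x-y\rangle$ has the opposite sign. Thus $G$ is pseudomonotone.

Finally, $G(y_n)=g_n$ for all $n$, so the deterministic rule applied to $G$ reproduces the constructed sequence. By Lemma 4.2, $\|x_n\|\to\infty$. ∎

The upper and lower bounds combine as follows.

**Theorem 4.6.** *Fix $c_1,c_2>0$ and $z>0$, and let $\varepsilon=z/(2L^2\sigma^3)$. If $z<1$, then*
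$$\lim_{\sigma\to\infty}\frac{M(\sigma,\varepsilon)}{2L^2\sigma^2}=\int_0^1\frac{dt}{1-zt^{3/2}}.$$
*If $z>1$, then $M(\sigma,\varepsilon)=\infty$ for all large $\sigma$. Moreover, with $\sigma$ and $\varepsilon$ independent,*
$$\sup\{\sigma:M(\sigma,\varepsilon)<\infty\}\sim(2L^2\varepsilon)^{-1/3}\qquad(\varepsilon\to0),$$
$$\sup\{\sigma:M(\sigma,\varepsilon)\le m\text{ for some }\varepsilon>0\}\sim\frac1L\sqrt{\frac m2}\qquad(m\to\infty).$$

*Proof.* For $z<1$, Theorems 3.2 and 3.4 bound the upper limit after we let $\eta\to0$. Theorem 4.5(c) bounds the lower limit. For $z>1$, apply Theorem 4.5(a).

The first supremum is bounded above by Theorem 4.5(a), and below by the case $z<1$ with $z\uparrow1$. The second is bounded above by Theorem 4.5(b), and below by the case $z<1$ with $z\downarrow0$. ∎

## 5. Application to variational inequality problems

Let $G:K\to E$ and $f(x,y)=\langle G(x),y-x\rangle$. Then (1.1) becomes
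$$y_n=P_K(x_n-\lambda_nG(y_{n-1})),\qquad x_{n+1}=P_K(x_n-\lambda_nG(y_n)),\tag{5.1}$$
where $P_K$ is the metric projection. Write $L_n$ for the quotient on the right side of (2.4), with $L_n=0$ if $y_n=y_{n-1}$.

**Corollary 5.1.** *Let $G$ be pseudomonotone and $L$-Lipschitz on $K$. Assume that the variational inequality has a solution and that $f$ satisfies (f3), which is automatic in finite dimensions. Then Algorithm 1 with $c_1=c_2=L/2$ converges weakly to a solution for every $\sigma>0$. Theorem 3.4 holds for these problems with $L_n$ in place of $\ell_n$.*

*Proof.* Assumption 1 holds, so it remains to check that $\ell_n\le L_n$. Lemma 2.1 for $y_n$ gives
$$e_n^2+u_n^2\le2\lambda_n\langle G(y_{n-1})-G(y_n),x_{n+1}-y_n\rangle\le\lambda_n^2L_n^2w_n^2+u_n^2.\qquad∎$$

The next corollary covers three natural ways of making a stepsize recover. We use the convention $\mu/0=\infty$.

**Corollary 5.2.** *Let $\mu,\xi>0$ and $\lambda_0\in(0,\sigma]$, and let $k\ge1$ be an integer. Consider (5.1) with one of the rules*
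$$\lambda_{n+1}=\min\Big\{\sigma,\ \frac{\mu}{\max\{L_j: j\ge0,\ n-k<j\le n\}}\Big\},$$
$$\lambda_{n+1}=\min\Big\{\sigma,\ (1+\xi)\lambda_n,\ \frac\mu{L_n}\Big\},\qquad\lambda_{n+1}=\min\Big\{\sigma,\ \lambda_n+\xi,\ \frac\mu{L_n}\Big\}.$$
*If $\kappa=L\sigma\ge7$ and $2\mu\kappa(\kappa-5)>1$, then $\|x_n\|\to\infty$ for some starting point and some pseudomonotone $L$-Lipschitz operator on $K=\mathbb R^4$ with a unique zero.*

*Proof.* Put $\varepsilon=\mu/\sigma$. The first rule is $(\sigma,\varepsilon,k)$-responsive on $\mathcal V$. On $\mathcal V$, the other two satisfy $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. They therefore reach $\sigma$ after a fixed number of consecutive iterations with $L_n\le\varepsilon$. Since $z=2\mu\kappa^2$, Theorem 4.5(a) applies. ∎

For example, when $\mu=1/3$, each of these rules can diverge for every cap $\sigma\ge7/L$. This holds however long the window $k$ is and however small the growth parameter $\xi$ is.

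## 6. Conclusion

Under Assumption 1 with known constants, Popov's iteration admits a convergent self-adaptive rule for every cap. For large caps, a deterministic rule must be allowed about $2L^2\sigma^2$ iterations or more to recover, and no fixed recovery time suffices once $2L^2\sigma^3\varepsilon$ stays above one by a fixed margin. Algorithm 1 attains both limits asymptotically as $\eta\to0$.

The lower bound uses the fact that $\lambda_n$ is fixed before $f(y_n,\cdot)$ is known. Its operators are pseudomonotone, and we do not determine the recovery time for the smaller class of monotone problems.
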